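# Minimax Rates for Reinforcement Learning across Many Unknown Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of learning one policy that performs well in the worst of $m$ *unknown* Markov decision processes with unrelated dynamics. The learner picks the environment of each training episode, but the final policy is not told which environment it faces. Existing techniques either multiply the cost of learning one environment by $m$ or need on the order of $\epsilon^{-4}$ episodes. We show that neither loss is necessary. Our algorithm ExOpt simulates a zero-sum game on optimistic payoff estimates, which it *extrapolates* from a few episodes per round. With $S$ states, $A$ actions, horizon $H$ and returns in $[0,1]$, we prove that competing with the best mixture of Markov policies takes

$$\tilde\Theta\Big(\frac{\min\{m,H\}\,HS^2A+m}{\epsilon^2}\Big)$$

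episodes for every $m\ge2$, under mild conditions on the parameters. The same method improves the rate from $\epsilon^{-4}$ to $\epsilon^{-2}$ for generalization over a distribution of environments and for policy-class-restricted equilibria of Markov games.

## 1 Introduction

Policies are often trained in many simulated environments and then deployed without knowing which one describes reality. Examples include robots trained on ensembles of physical models (Rajeswaran et al., 2017) and treatment plans that must suit several disease models (Steimle et al., 2021). The environment can be chosen during training, and the policy is judged by its worst performance afterwards.

The supervised version of this problem, *multi-distribution learning*, is well understood. For $m$ distributions and a hypothesis class $\Pi$, it takes $\tilde O((\ln|\Pi|+m)/\epsilon^2)$ samples, so $m$ enters *additively* (Haghtalab et al., 2022; Zhang et al., 2024a; Peng, 2024). These results use the fact that one example evaluates every hypothesis. One episode does not evaluate every policy. Indeed, regret can be exponential in the horizon when the dynamics change in each episode (Liu et al., 2022).

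In this paper, we ask whether the additive rate survives in reinforcement learning, and what the optimal sample complexity is. To our knowledge, both questions were open.

We start from the idea behind the GP-MRO algorithm of Sessa et al. (2020). They simulate a game between a learner and an adversary, and supply multiplicative weight updates (MWU) with upper confidence bounds in place of the payoffs that were not observed. Carried over directly, this idea pays for shrinking the confidence bounds in each environment separately, which costs a factor $m$. We avoid that cost by stopping the evaluation of an environment at a random, typically very early, time. We then extrapolate to the bound that a long evaluation would have produced.

**Related work.** For the average of $m$ environments that are identified after each episode, Kwon et al. (2021) and Zhou et al. (2023) give optimistic algorithms. In our notation, the better of their bounds is $\tilde O(mHS^2A/\epsilon^2)$. The lower bound of Zhou et al. concerns history-dependent comparators and does not apply to Markov ones. Ye et al. (2023) remove the dependence on $m$ by sampling on the order of $\epsilon^{-2}$ environments and learning each to accuracy $\epsilon$, for a total of order $\epsilon^{-4}$. If only the rewards differ between tasks, the dependence on their number is polylogarithmic (see Chen and Zhang, 2026).

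The closest algorithm to ours is DOPMD (Wang et al., 2023), which builds on Liu et al. (2022). It runs MWU over policies in a Markov game and evaluates all policies optimistically to accuracy $\epsilon$ in every round. Its rate is also $\epsilon^{-4}$.

We borrow several tools. Simulated games for robust learning appear in Chen et al. (2017), and with a bandit adversary in Haghtalab et al. (2022). Random truncation is the debiasing device of multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), used in optimization by Asi et al. (2021). Replaying all policies on common samples goes back to Kearns et al. (1999), who assume a generative model; see also Jia et al. (2023). Our lower bound combines tree-shaped MDPs (Domingues et al., 2021) with moment matching for $\ell_1$ functionals (Lepski et al., 1999; Valiant and Valiant, 2011).

**Contributions.**

- We propose ExOpt, which competes with any finite policy class $\Pi$ using $\tilde O((HSA\ln|\Pi|+m)/\epsilon^2)$ episodes. The method extends to non-tabular environments in which all policies can be evaluated at the parametric rate.
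- We determine the minimax sample complexity for Markov policies in all of $S,A,H,m$ and $\epsilon$, up to logarithmic factors.
- We obtain $\epsilon^{-2}$ rates for the problems of Ye et al. (2023) and Wang et al. (2023).

## 2 Problem Formulation

All environments share $S$ states, $A\ge2$ actions, a horizon $H$ and an initial state $s_1$. A *cell* is a triple $z=(h,s,a)$ of a step, a state and an action. Each environment $\theta\in\Theta$, where $|\Theta|=m\ge2$, assigns to every cell an unknown law $P_\theta(\cdot\mid z)$ of the *outcome* $(r,s')$. Here $r\in\{0,1\}$ is the reward and $s'$ is the next state. Rewards in $[0,1]$ reduce to this case by randomized rounding.

A policy maps the history of states and actions to a possibly random action. The *return* of an episode is $\frac1H\sum_h r_h\in[0,1]$, and $f(\pi,\theta)$ is its expectation under policy $\pi$ in environment $\theta$. We extend $f$ linearly to distributions in both arguments. Before each episode the learner selects an environment, and it then interacts with that environment starting from $s_1$. No generative model is available.

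**Optimization goal.** For a finite policy class $\Pi$, let

$$\tau^*=\max_{p\in\Delta(\Pi)}\min_{\theta\in\Theta}f(p,\theta).$$

Using as few episodes as possible, we want to find a mixed strategy $\bar p$ with

$$\min_{\theta\in\Theta}f(\bar p,\theta)\ge\tau^*-\epsilon.\tag{1}$$

Our main example is the class $\Pi_{\rm M}$ of deterministic Markov policies, for which $\ln|\Pi_{\rm M}|=HS\ln A$. Its mixtures include all randomized Markov policies. The notation $\tilde O$ hides polylogarithmic factors in the problem parameters, $1/\epsilon$ and $1/\delta$, but never $\ln|\Pi|$.

**Our model of optimism.** Fix an integer $\bar n$ and put $\Lambda=1+\ln\bar n$. Write $\langle p,g\rangle=\sum_\pi p(\pi)g(\pi)$.

An *evaluator* receives $\theta\in\Theta$ and $p\in\Delta(\Pi)$ and plays up to $\bar n$ episodes in $\theta$. After the $n$-th episode it reports a function $u_n:\Pi\to[0,1]$. It has *constant* $d\ge1$ if, for all $\theta$ and $p$, there is a random function $Z:\Pi\to[0,1]$, not necessarily observed, such that

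$$1=u_0\ge u_1\ge\dots\ge u_{\bar n}\ge Z,\qquad f(\cdot,\theta)-\frac1{\bar n}\le\mathbb E Z\le f(\cdot,\theta),\tag{2}$$

$$\mathbb E\big\langle p,(u_n-Z)^2\big\rangle\le\frac d{n+1}\qquad\text{for }0\le n\le\bar n.\tag{3}$$

Ordinary upper confidence bounds correspond to $Z=f(\cdot,\theta)$. We also allow $u_n$ to bound a single *sample* of the return. This takes fewer episodes and is what gives the optimal dependence on $S$.

## 3 Proposed Algorithm and Theory

ExOpt is shown in Algorithm 1. A learner keeps weights $p_t$ over policies, and a simulated adversary keeps weights $w_t$ over environments. The adversary faces an ordinary bandit problem. The learner needs feedback on every policy, and obtains it from the evaluator.

Each round starts the evaluator afresh and stops it after an independent random number $B_t\in\{1,\dots,\bar n\}$ of episodes, where

$$\Pr(B_t\ge n)=1/n\qquad\text{for }n\le\bar n.\tag{4}$$

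The loss passed to MWU is

$$\hat\ell_t(\pi)=\sum_{n=1}^{B_t}n\,\big(u_{n-1}(\pi)-u_n(\pi)\big).\tag{5}$$

Its mean over $B_t$ is $1-u_{\bar n}(\pi)$, the optimistic loss after a complete evaluation. Yet the expected number of episodes is $\mathbb EB_t\le\Lambda$.

> **Algorithm 1: ExOpt**
>
> **Input:** $\Pi$, $\Theta$, an evaluator, parameters $T,\bar n,\eta,\eta'$.
>
> For $t=1,\dots,T$:
>
> 1. Set $p_t(\pi)\propto\prod_{j<t}(1+\eta\hat\ell_j(\pi))^{-1}$ and $w_t(\theta)\propto\prod_{j<t}(1+\eta'\hat g_j(\theta))^{-1}$.
> 2. Draw $\theta_t\sim w_t$, and draw $B_t$ according to (4).
> 3. Run the evaluator on $(\theta_t,p_t)$ for $B_t$ episodes and form $\hat\ell_t$ by (5).
> 4. Play one episode in $\theta_t$ with a policy drawn from $p_t$. With $R_t$ its return, set $\hat g_t(\theta)=R_t\mathbf 1\{\theta=\theta_t\}/w_t(\theta)$.
>
> **Output:** $\bar p=\frac1T\sum_tp_t$.

For tabular environments we use the *replay evaluator*. It plays policies drawn independently from $p$ and records the outcome of the first visit to each cell. To compute $u_n(\pi)$, it simulates $\pi$ from $s_1$, reading outcomes from this record. If the simulation reaches an unrecorded cell, then $u_n(\pi)=1$. Otherwise $u_n(\pi)$ is the simulated return. A randomized policy is simulated with an independent seed that stays fixed as $n$ grows.

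### 3.1 Main result

We first give two ways to obtain an evaluator. Proofs of all statements appear in the supplementary material.

**Lemma 1.**

*(a) The replay evaluator has constant $d=2HSA\Lambda$.*

*(b) Consider environments that need not be tabular. Suppose that for each $\theta$ and $k\le\bar n$, some procedure uses $k$ episodes and, with probability at least $1-\bar n^{-2}$, estimates $f(\pi,\theta)$ within $\sqrt{\kappa/k}$ for all $\pi\in\Pi$. Then there is an evaluator with constant $d=16\kappa+2$.*

**Theorem 2.** *Fix $\epsilon,\delta\in(0,1)$ and an evaluator with constant $d$. Let $L_\Pi=\ln(6|\Pi|/\delta)$ and $L_\Theta=\ln(6m/\delta)$, and suppose that*

$$\bar n\ge\frac{36d}{\epsilon^2},\qquad T\ge\frac{72}{\epsilon^2}\big(d\Lambda L_\Pi+mL_\Theta\big).$$

*Run ExOpt with $\eta=\sqrt{2L_\Pi/(d\Lambda T)}$ and $\eta'=\sqrt{2L_\Theta/(mT)}$. With probability at least $1-\delta$, it plays at most $3\Lambda T+\bar n\ln(3/\delta)$ episodes and its output satisfies (1).*

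From now on we assume that $d$ grows at most polylogarithmically in $\bar n$, as it does in Lemma 1(a). The number of episodes is then $\tilde O((d\ln|\Pi|+m)/\epsilon^2)$. For tabular environments this is

$$\tilde O\Big(\frac{HSA\ln|\Pi|+m}{\epsilon^2}\Big),\qquad\text{which for }\Pi_{\rm M}\text{ equals}\quad\tilde O\Big(\frac{H^2S^2A+m}{\epsilon^2}\Big).$$

When $m<H$, it is cheaper to retain confidence bounds for every environment. This regime is handled by GP-MRO itself, with tabular confidence sets in place of Gaussian processes. The following is a worst-case analogue of the bound of Zhou et al. (2023).

**Proposition 3.** *For any finite class of deterministic policies, $\tilde O(mHS^2A/\epsilon^2)$ episodes suffice to achieve (1) with probability at least $1-\delta$. The same number suffices to maximize $f(\cdot,\mathcal Q)$ within $\epsilon$ for a known $\mathcal Q\in\Delta(\Theta)$.*

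#### 3.1.1 Average-Case Performance and Equilibria

The learner's guarantee in ExOpt does not depend on how $w_t$ is chosen. This has two consequences. The first concerns a distribution $\mathcal Q$ over a possibly infinite family of environments. As in Ye et al. (2023), we can draw an environment from $\mathcal Q$ and play several episodes in it.

**Corollary 4.** *Given an evaluator with constant $d$, with probability at least $1-\delta$ one finds $\bar p$ with $f(\bar p,\mathcal Q)\ge\max_{\pi\in\Pi}f(\pi,\mathcal Q)-\epsilon$ using $\tilde O(d\ln(2|\Pi|)/\epsilon^2)$ episodes.*

Next, consider a Markov game with $I$ players, expected returns $f_i$, and finite classes $\Pi_i$ of Markov policies. Following Wang et al. (2023), a distribution $\sigma$ on $\prod_i\Pi_i$ is an $\epsilon$-approximate *restricted coarse correlated equilibrium* if

$$\mathbb E_{\pi\sim\sigma}\big[f_i(\pi_i',\pi_{-i})-f_i(\pi)\big]\le\epsilon\qquad\text{for all }i\text{ and }\pi_i'\in\Pi_i.$$

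Fixing $\pi_{-i}$ defines an environment for player $i$.

**Corollary 5.** *If these environments have evaluators with constant $d$, such an equilibrium is found with probability at least $1-\delta$ using $\tilde O(Id\max_i\ln(2|\Pi_i|)/\epsilon^2)$ episodes.*

In tabular games where player $i$ has $A_i$ actions, $d=\tilde O(HS\max_iA_i)$. Under function approximation, the all-policy evaluation routine inside DOPMD is a procedure of the kind required by Lemma 1(b). The improvement from $\epsilon^{-4}$ to $\epsilon^{-2}$ therefore applies in that setting as well.

## 4 Lower Bound

We now show that the better of Theorem 2 and Proposition 3 is optimal. The lower bound allows the learner to output any policy, including a history-dependent one.

**Theorem 6.** *There are absolute constants $c,C>0$ with the following property. Let $L=\lceil\log_2(HSA)\rceil$ and assume*

$$m\ge2,\qquad S\ge CL^4,\qquad H\ge CL,\qquad\epsilon\le\frac1{CL^{3/2}}.\tag{6}$$

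*Suppose a learner plays at most $N$ episodes and, on every instance, achieves (1) for $\Pi_{\rm M}$ with probability at least $2/3$. Then*

$$N\ge\frac c{\epsilon^2}\Big(\frac{\min\{m,H\}\,HS^2A}{L^4}+m\Big).$$

*The first term is also a lower bound for maximizing $f(\cdot,\mathcal Q)$ within $\epsilon$, for a suitable known $\mathcal Q$.*

**Corollary 7.** *Under (6), the minimax sample complexity for $\Pi_{\rm M}$ is*

$$\tilde\Theta\Big(\frac{\min\{m,H\}HS^2A+m}{\epsilon^2}\Big)\ \text{ for the worst-case objective},\qquad\tilde\Theta\Big(\frac{\min\{m,H\}HS^2A}{\epsilon^2}\Big)\ \text{ for the average-case objective}.$$

A single environment takes $\tilde\Theta(HSA/\epsilon^2)$ episodes (Domingues et al., 2021; Zhang et al., 2024b). Up to logarithms, a second environment therefore multiplies the cost by $S$. The cost then grows linearly until $m\approx H$. Beyond that point, each further environment adds only about $\epsilon^{-2}$ episodes.

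The hard instances group environments into pairs. Within a pair, the agent chooses one of about $HSA$ experiments, sees one of about $S$ signals, and must guess which of the two environments it is in. One experiment is slightly more informative than the others, and testing an experiment takes about $S/\epsilon^2$ episodes. Each experiment is reached by making decisions at only $L$ steps. Hence one Markov policy can serve about $H/L^2$ pairs at once, and the learner has to solve all of them.

## 5 Conclusion

We have determined, up to logarithmic factors, how many episodes it takes to compete with Markov policies across many unknown environments. The number of environments is eventually only an additive cost, because optimistic feedback on all policies can be extrapolated from short evaluations. We claim tightness only under (6). The results are statistical: both algorithms search over $\Pi$, and planning across several models is NP-hard even when they are known (Steimle et al., 2021).

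---

# Supplementary Material

## A Proof of Lemma 1

**Part (a).** For each cell $z$, draw independent outcomes $O_{z,1},O_{z,2},\dots$ from $P_\theta(\cdot\mid z)$, and let the $j$-th visit to $z$ produce $O_{z,j}$. This realizes the evaluator's episodes with the correct law.

Call the trajectory that $\pi$ follows under the outcomes $(O_{z,1})_z$ its *path*, and let $Z(\pi)$ be the return of this path. A trajectory meets each cell at most once, so the path has the law of a real episode. Hence $\mathbb EZ(\pi)=f(\pi,\theta)$. Moreover, $u_n(\pi)=1$ until all cells of the path have been visited, and $u_n(\pi)=Z(\pi)$ afterwards. This proves (2).

Now draw $\pi\sim p$ independently of everything else. Let $q_z$ be the probability that an episode with a policy drawn from $p$ visits $z$. The path of $\pi$ contains $z$ with probability $q_z$. The first $n\ge1$ episodes all miss $z$ with probability $(1-q_z)^n$. So both events occur with probability at most

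$$\min\{q_z,e^{-nq_z}\}\le\max\Big\{\frac{\ln(n+1)}n,\frac1{n+1}\Big\}\le\frac{2\Lambda}{n+1},$$

where the first inequality distinguishes whether $q_z\le\ln(n+1)/n$.

The quantity $(u_n(\pi)-Z(\pi))^2$ is at most one, and it vanishes unless both events occur for some $z$. A union bound over the $HSA$ cells gives (3). The case $n=0$ is trivial.

**Part (b).** Run the procedure with $k=1,2,4,\dots$ in succession, and call its estimates $\hat f_k$. Let $u_n$ be the minimum of $1$ and of $\max\{0,\hat f_k+\sqrt{\kappa/k}\}$ over the runs completed within $n$ episodes. Put $Z=\min\{f(\cdot,\theta),u_{\bar n}\}$.

With probability at least $1-1/\bar n$ all runs are accurate, in which case $Z=f(\cdot,\theta)$. This gives (2). After $n\ge1$ episodes, the last completed run has $k>(n+1)/4$. When all runs are accurate, we therefore have $(u_n-Z)^2\le4\kappa/k\le16\kappa/(n+1)$. The failure event contributes at most $1/\bar n\le2/(n+1)$ to the expectation, which gives (3). ∎

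## B Proofs of Theorem 2 and Corollaries 4 and 5

Both players are analyzed with the next lemma, whose proof is in the spirit of Neu (2015). We write $\mathbb E_t$ for expectation given the history before round $t$.

**Lemma 8.** *Let $E$ be a finite set. Let $\ell_t:E\to[0,1]$ be determined before round $t$, and let $\hat\ell_t:E\to[0,\infty)$ be observed in round $t$. Put $W_t(i)=\prod_{j<t}(1+\eta\hat\ell_j(i))^{-1}$ and $p_t\propto W_t$. Suppose that*

$$\mathbb E_t\hat\ell_t\le\ell_t+b,\qquad\mathbb E_t\langle p_t,\hat\ell_t\rangle\ge\langle p_t,\ell_t\rangle-b,\qquad\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le v.$$

*Let $L_E=\ln(6|E|/\delta)$ and $\eta=\sqrt{2L_E/(vT)}$. Then, with probability at least $1-\delta/3$,*

$$\frac1T\sum_t\langle p_t,\ell_t\rangle-\min_{i\in E}\frac1T\sum_t\ell_t(i)\le2b+\sqrt{\frac{8vL_E}T}.$$

*Proof.* Let $\Phi_t=\sum_iW_t(i)$, so that $\Phi_1=|E|$. Since $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$,

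$$\mathbb E_t\Phi_{t+1}\le\Phi_t\exp\big(-\eta\langle p_t,\ell_t\rangle+\eta b+\eta^2v\big).$$

Apply Markov's inequality to the resulting nonnegative supermartingale. With probability at least $1-\delta/6$,

$$\ln\Phi_{T+1}\le L_E-\eta\sum_t\langle p_t,\ell_t\rangle+\eta bT+\eta^2vT.$$

Similarly, $\mathbb E_t[W_{t+1}(i)^{-1}]\le W_t(i)^{-1}\exp(\eta\ell_t(i)+\eta b)$. By Markov's inequality and a union bound, with probability at least $1-\delta/6$,

$$\ln W_{T+1}(i)\ge-L_E-\eta\sum_t\ell_t(i)-\eta bT\qquad\text{for all }i.$$

Since $W_{T+1}(i)\le\Phi_{T+1}$, the average regret is at most $2b+\eta v+2L_E/(\eta T)$. Substituting $\eta$ finishes the proof. ∎

**Proof of Theorem 2.** First, we compute the moments of (5). Condition on $\theta_t$ and on a complete run $u_0,\dots,u_{\bar n}$ of the evaluator, which is independent of $B_t$. Put $D_n=u_{n-1}-u_n\ge0$. By (4), averaging over $B_t$ gives

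$$\mathbb E_B\,\hat\ell_t=\sum_{n\le\bar n}D_n=1-u_{\bar n},$$

$$\mathbb E_B\,\hat\ell_t^2=\sum_{n,n'\le\bar n}\frac{nn'}{\max\{n,n'\}}D_nD_{n'}=\sum_{n,n'\le\bar n}\min\{n,n'\}D_nD_{n'}=\sum_{n=0}^{\bar n-1}(u_n-u_{\bar n})^2.$$

Now average over the run and over $\theta_t\sim w_t$, and let $\ell_t=1-f(\cdot,w_t)$. We obtain

$$\mathbb E_t\hat\ell_t\le\ell_t+\frac1{\bar n},\qquad\mathbb E_t\langle p_t,\hat\ell_t\rangle\ge\langle p_t,\ell_t\rangle-\sqrt{\frac d{\bar n}},\qquad\mathbb E_t\langle p_t,\hat\ell_t^2\rangle\le\sum_{n=0}^{\bar n-1}\frac d{n+1}\le d\Lambda.$$

The first bound follows from (2). The second uses $\mathbb EZ\le f(\cdot,\theta_t)$, the Cauchy–Schwarz inequality, and (3) with $n=\bar n$. The third uses $0\le u_n-u_{\bar n}\le u_n-Z$ and (3).

Apply Lemma 8 with $b=\sqrt{d/\bar n}\le\epsilon/6$ and $v=d\Lambda$. With probability at least $1-\delta/3$,

$$\max_{\pi\in\Pi}\frac1T\sum_tf(\pi,w_t)\le\frac1T\sum_tf(p_t,w_t)+\frac{2\epsilon}3.\tag{7}$$

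Next, we consider the adversary. We have $\mathbb E_t\hat g_t=f(p_t,\cdot)$ and $\mathbb E_t\langle w_t,\hat g_t^2\rangle\le m$. Apply Lemma 8 with $b=0$ and $v=m$. With probability at least $1-\delta/3$,

$$\frac1T\sum_tf(p_t,w_t)\le\min_\theta f(\bar p,\theta)+\frac\epsilon3.\tag{8}$$

The left side of (7) is at least $\tau^*$, so (7) and (8) imply (1).

Finally, we count episodes. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{B_t/\bar n}\le e^{2\Lambda/\bar n}$. By Markov's inequality, $\sum_tB_t\le2\Lambda T+\bar n\ln(3/\delta)$ with probability at least $1-\delta/3$. Step 4 adds $T$ episodes. ∎

**Proof of Corollaries 4 and 5.** Inequality (7) holds for any distributions $w_t$ over environments that are determined before round $t$. It requires only $\bar n\ge36d/\epsilon^2$ and $T\ge72d\Lambda L_\Pi/\epsilon^2$. For Corollary 4, take $w_t=\mathcal Q$ and omit Step 4.

For Corollary 5, each player $i$ keeps weights $p_{i,t}$ as in Step 1. Within a round, the players take turns executing Steps 2 and 3. In the turn of player $i$, the others draw $\pi_{-i}\sim\bigotimes_{j\ne i}p_{j,t}$ once and keep it for that whole evaluation. All weights are updated at the end of the round.

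Apply (7) to each player with $\delta/I$ in place of $\delta$. These $I$ inequalities are the equilibrium conditions for $\sigma=\frac1T\sum_t\bigotimes_ip_{i,t}$. In both corollaries, episodes are counted as above. ∎

## C Proof of Proposition 3

Write $\rho^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$. The next lemma is a form of the subadditivity of Hellinger distance (see Foster et al., 2021). We include a direct proof.

**Lemma 9.** *Let $\pi$ be deterministic, with expected returns $f_P$ and $f_{P'}$ in environments $P$ and $P'$. Let $R=\mathbb E\sum_h\rho^2(P(\cdot\mid z_h),P'(\cdot\mid z_h))$, where the cells $z_h$ are generated by $\pi$ in $P$. Then $|f_P-f_{P'}|\le14\sqrt R$.*

*Proof.* Let $V_h\in[0,1]$ be the expected total return given the first $h-1$ outcomes, when the remaining outcomes are drawn from $P'$. Then $V_1=f_{P'}$, and $V_{H+1}$ is the realized return.

Generate the trajectory under $P$. Let $a_h$ and $\sigma_h^2$ be the conditional mean and second moment of $V_{h+1}-V_h$, and let $\rho_h$ be the distance between the two laws at $z_h$. The increment has mean zero under $P'$, so

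$$a_h=\sum_o\big(P(o\mid z_h)-P'(o\mid z_h)\big)\big(V_{h+1}(o)-V_h\big).$$

We have $P-P'=2\sqrt P(\sqrt P-\sqrt{P'})-(\sqrt P-\sqrt{P'})^2$. By Cauchy–Schwarz, $|a_h|\le2\rho_h\sigma_h+\rho_h^2$.

Put $D=\mathbb E\sum_h|a_h|$. The conditional mean of $V_{h+1}^2-V_h^2$ is $\sigma_h^2+2V_ha_h$, so telescoping gives $\mathbb E\sum_h\sigma_h^2\le1+2D$. Therefore

$$D\le2\sqrt{R(1+2D)}+R\le2\sqrt R+D/2+5R.$$

It follows that $|f_P-f_{P'}|\le\min\{1,D\}\le\min\{1,4\sqrt R+10R\}\le14\sqrt R$. ∎

**Confidence bounds.** We play $T$ episodes. Let $n_t(\theta,z)$ count the visits to $z$ in $\theta$ before episode $t$, and let $\hat P_{t,\theta}$ be the empirical outcome law. Put $\beta=2S\ln(T+1)+\ln(2mHSAT/\delta)$. Define $\mathrm{ucb}_t(\pi,\theta)$ and $\mathrm{lcb}_t(\pi,\theta)$ as the largest and smallest expected return of $\pi$ over all environments $P'$ such that

$$n_t(\theta,z)\,\rho^2\big(P'(\cdot\mid z),\hat P_{t,\theta}(\cdot\mid z)\big)\le\beta\qquad\text{for every visited cell }z.$$

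The empirical law $\hat P$ of $n$ independent samples from a law $P$ on $2S$ points satisfies $\Pr(\mathrm{KL}(\hat P\|P)>x)\le(n+1)^{2S}e^{-nx}$ (Cover and Thomas, 2006, Theorem 11.2.1). Also, $\rho^2\le\mathrm{KL}$. By a union bound over $\theta$, $z$ and $n\le T$, with probability at least $1-\delta/2$ every $P_\theta$ is feasible at all times.

On this event, the triangle inequality and $\rho^2\le2$ show that each feasible $P'$ is within $\rho^2\le8\beta/(n_t(\theta,z)+1)$ of $P_\theta$ at every cell. Lemma 9 then gives

$$(\mathrm{ucb}_t-\mathrm{lcb}_t)(\pi,\theta)\le28\Big(8\beta\;\mathbb E_{\pi,\theta}\sum_h\frac1{n_t(\theta,z_h)+1}\Big)^{1/2}.\tag{9}$$

**The game.** This step follows Sessa et al. (2020). Set

$$w_t(\theta)\propto\exp\Big(-\sqrt{\tfrac{8\ln m}T}\sum_{j<t}\mathrm{ucb}_j(\pi_j,\theta)\Big),\qquad\pi_t\in\arg\max_{\pi\in\Pi}\mathrm{ucb}_t(\pi,w_t).$$

Play $\pi_t$ in the environment $\theta_t$ where its confidence interval is widest, and call that width $\omega_t$. Output the uniform distribution $\bar p$ over $\pi_1,\dots,\pi_T$.

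For any losses in $[0,1]$, this MWU rule has average regret at most $\sqrt{\ln m/(2T)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Hence

$$\tau^*\le\frac1T\sum_t\mathrm{ucb}_t(\pi_t,w_t)\le\min_\theta\frac1T\sum_t\mathrm{ucb}_t(\pi_t,\theta)+\sqrt{\frac{\ln m}{2T}}\le\min_\theta f(\bar p,\theta)+\frac1T\sum_t\omega_t+\sqrt{\frac{\ln m}{2T}}.$$

**Summing the widths.** Let $X_t=\sum_h(n_t(\theta_t,z_{t,h})+1)^{-1}\in[0,H]$, where $z_{t,h}$ are the cells visited in episode $t$. Summing cell by cell gives $\sum_tX_t\le mHSA(1+\ln T)$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{j\le t}(\mathbb E_jX_j/2-X_j)/H\big)$ is a supermartingale. So with probability at least $1-\delta/2$, we have $\sum_t\mathbb E_tX_t\le2\sum_tX_t+2H\ln(2/\delta)$. By (9) and Cauchy–Schwarz,

$$\frac1T\sum_t\omega_t\le112\sqrt{\frac{\beta H\big(mSA(1+\ln T)+\ln(2/\delta)\big)}T}.$$

Thus $T=\tilde O(mHS^2A/\epsilon^2)$ suffices. For the average-case objective, take $w_t=\mathcal Q$. The error is then at most $\frac1T\sum_t\omega_t$. ∎

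## D Proofs of Theorem 6 and Corollary 7

Throughout, the constant $C$ in (6) is sufficiently large.

### D.1 A pair of environments

Let $q$ and $q'$ be the largest integers with $2^q\le H/8$ and $2^{q'}\le S/8$. Put $n=\lfloor S/8\rfloor$ and $K=2^{q+q'}A\ge HSA/256$. A *binary decision* distinguishes action 1 from all other actions.

A pair has an offset $o\in\{1,\dots,\lfloor H/4\rfloor\}$ and parameters $\mu_{ij}\in[-1,1]$ for $i\in[K]$ and $j\in[n]$. Its two environments are indexed by $\zeta\in\{\pm1\}$. An episode in environment $\zeta$ proceeds as follows.

1. **Waiting.** The agent spends $o$ steps in $s_1$ and then enters a state $c_1$. Let $t$ denote the time since this entry.

2. **Choosing a delay.** For $l=1,\dots,q$, a binary decision in $c_l$ leads either directly to $c_{l+1}$ or to an idle state $c_l'$. The idle state moves to $c_{l+1}$ when $2^{q-l}$ divides $t-l+1$, and otherwise stays where it is. The delay accumulated before $c_l$ is a multiple of $2^{q-l}$, so idling adds exactly $2^{q-l}$ steps. The $q$ decisions thus select any total delay in $\{0,\dots,2^q-1\}$.

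3. **Choosing an arm.** The state $c_{q+1}$ is the root of a binary tree of depth $q'$, which the agent descends by binary decisions. It then takes an action at a leaf. The triple (delay, leaf, action) is the *arm* $i\in[K]$ that it pulls. Different arms correspond to different cells.

4. **Guessing.** The agent moves to the signal state $(j,\sigma)\in[n]\times\{\pm1\}$ with probability $(1+\zeta\sigma\mu_{ij})/(2n)$. There it guesses $\zeta$ by a binary decision. A correct guess leads to an absorbing state *win*, and a wrong one to an absorbing state *lose*.

The reward is 1 in *win* at steps $h>H/2$, and 0 otherwise. The construction uses at most $S/2+2q+3\le S$ states. Absorption occurs by step $H/4+H/8+L+2\le H/2$. The return is therefore $\lambda\mathbf 1\{\text{win}\}$, where $\lambda=\lceil H/2\rceil/H\ge1/2$.

Put $v_i=\frac1n\sum_j|\mu_{ij}|$. We use three properties.

**(P1)** Pulling arm $i$ and guessing $\sigma\,\mathrm{sign}(\mu_{ij})$, with $\mathrm{sign}(0)=1$, wins with probability $(1+v_i)/2$ in both environments.

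**(P2)** When the agent follows (P1), its action matters only at a set $J(o,i)$ of $q+q'+2\le L$ steps. Changing $o$ translates this set.

**(P3)** The two environments agree until an arm is pulled. Hence any policy has the same arm distribution $\nu$ in both, and $\nu$ does not depend on $\mu$. Its winning probability, averaged over $\zeta$, is at most

$$\sum_i\nu(i)\sum_{j,\sigma}\frac12\max_\zeta\frac{1+\zeta\sigma\mu_{ij}}{2n}=\sum_i\nu(i)\frac{1+v_i}2.$$

### D.2 Good and bad arms

Let $k=2L$. Let $\xi$ be uniform on $\{\pm1\}^k$, and put $\chi=\prod_l\xi_l$ and $\gamma=\big|\mathbb E[\chi\,|\sum_l\xi_l|]\big|$.

For even $s$, we have $\mathbb E[\xi_1\xi_2|\xi_1+\xi_2+s|]=\mathbf 1\{s=0\}$. The product $\xi_3\cdots\xi_k$ is constant on the event $\xi_3+\dots+\xi_k=0$. Hence

$$\gamma=\binom{k-2}{k/2-1}2^{-(k-2)}\ge\frac1{\sqrt{2k}}.$$

Set $\alpha=8\epsilon/\gamma\le8\epsilon\sqrt{2k}$ and $\mu=\alpha\sum_l\xi_l$. By (6), $|\mu|\le\alpha k\le1$.

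Conditioning on $\chi=1$ or on $\chi=-1$ gives two laws for $\mu$. Their values of $\mathbb E|\mu|$ differ by $2\alpha\gamma=16\epsilon$. We call the law with the larger value *good* and the other *bad*, and denote the smaller value by $v_0$. An arm is good or bad if its $n$ parameters are drawn independently from the corresponding law.

Since the learner knows which environment it selected, a pull of arm $i$ reveals the pair $(j,\zeta\sigma)$. This is a uniform index $j$ together with a random sign of mean $\mu_{ij}$. Define

$$N_0=\Big\lfloor\frac1{11\alpha^2k}\Big\rfloor,\qquad N_1=\Big\lfloor\frac{nN_0}6\Big\rfloor.$$

By (6), $N_0\ge k$ and $N_1=\Omega(S/(L^2\epsilon^2))$.

**Lemma 10.** *The laws of the first $N_1$ observations from a good arm and from a bad arm have total variation distance at most $1/100$.*

*Proof.* First consider $N_0$ signs $y\in\{\pm1\}^{N_0}$ from one index. With respect to the uniform law, their two densities are $\mathbb E_\xi[(1\pm\chi)\prod_l(1+\mu y_l)]$. Their total variation distance is thus

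$$\mathbb E_y\Big|\sum_{U\subseteq[N_0]}\mathbb E[\chi\mu^{|U|}]\prod_{l\in U}y_l\Big|\le\Big(\sum_{r\ge k}\binom{N_0}r(\alpha k)^{2r}\Big)^{1/2}\le\Big(\sum_{r\ge k}(eN_0\alpha^2k)^r\Big)^{1/2}\le2\cdot2^{-k}.$$

The first inequality uses Cauchy–Schwarz, Parseval's identity, and $\mathbb E[\chi\mu^r]=0$ for $r<k$. The second uses $\binom{N_0}r\le(eN_0/k)^r$ for $r\ge k$. The third uses $e/11<1/4$.

Among $N_1$ observations, a given index appears at least $N_0$ times with probability at most $\binom{N_1}{N_0}n^{-N_0}\le(e/6)^{N_0}\le2^{-k}$. The indices have the same law for both kinds of arm. Given the indices, the signs belonging to different indices are independent. The total distance is therefore at most $3n2^{-k}\le3\cdot2^{-L}\le1/100$. ∎

### D.3 The random instance

We use

$$G=\min\big\{\lfloor m/2\rfloor,\ 1+\lfloor H/(10L^2)\rfloor\big\}$$

pairs. Any remaining environments are copies of one in the first pair, and their episodes count toward that pair. Let $\mathcal Q$ be uniform on the $2G$ original environments.

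Draw offsets and arms $(o_g,i_g)_{g\le G}$ uniformly among all tuples for which the sets $J(o_g,i_g)$ are pairwise disjoint. Given this tuple, draw all arms independently, with arm $i_g$ of pair $g$ good and all other arms bad.

Fix the choices for all pairs but $g$, and fix any arm $i$. By (P2), at most $(G-1)L^2\le H/10$ offsets cause an overlap, which is at most half of all offsets. Admissible tuples therefore exist, and we also have the following property.

**(P4)** Given the other pairs, the law of $(o_g,i_g)$ is at most twice the uniform law on all offsets and arms.

Let $\mathcal E$ be the event that, in every pair, each $v_i$ lies within $2\epsilon$ of its mean given the tuple. By Hoeffding's inequality, $GK\le4^L$, and (6),

$$\Pr(\mathcal E^c)\le2GK\exp\Big(-\frac{8n\epsilon^2}{\alpha^2k^2}\Big)\le2\cdot4^L\exp\Big(-\frac n{16k^3}\Big)\le\frac1{100}.$$

Consider the Markov policy that, at the steps in $J(o_g,i_g)$, acts as (P1) prescribes for arm $i_g$ of pair $g$. It is well defined because these sets are disjoint. On $\mathcal E$, its value in every environment is at least $\lambda(1+v_0+14\epsilon)/2$.

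Let $\nu_g$ be the arm distribution of the learner's output in pair $g$, and put $\bar\nu=\frac1G\sum_g\nu_g(i_g)$. By (P3), on $\mathcal E$ the output's value under $\mathcal Q$ is at most $\lambda(1+v_0+2\epsilon+16\epsilon\bar\nu)/2$. Its worst-case value is no larger. For either objective, success on $\mathcal E$ therefore implies

$$\bar\nu\ge\frac34-\frac1{8\lambda}\ge\frac12.\tag{10}$$

### D.4 The good arms are hard to find

Let $N_2=\lfloor KN_1/50\rfloor$, and suppose that $N\le GN_2/10$. Let $T_g$ be the number of episodes played in pair $g$, and put $Y_g=\nu_g(i_g)\mathbf 1\{T_g\le N_2\}$. At most $G/10$ pairs have $T_g>N_2$, so

$$\bar\nu\le\frac1{10}+\frac1G\sum_gY_g.\tag{11}$$

Fix $g$, the offset $o_g$, and all other pairs. Let $\mathbb P_i$ be the law of the learner's run when $i_g=i$. Let $\mathbb P_0$ be its law when all arms of pair $g$ are bad. Under $\mathbb P_0$, let $\mathcal O$ be the set of arms pulled more than $N_1$ times during the first $N_2$ episodes in pair $g$. Then $|\mathcal O|\le K/50$.

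Couple $\mathbb P_i$ and $\mathbb P_0$ so that the learner's internal randomness and the observation sequences of all other arms coincide. By Lemma 10, the first $N_1$ observations of arm $i$ can also be made to coincide, except with probability $1/100$. If they coincide and $i\notin\mathcal O$, the two runs agree until they stop or begin episode $N_2+1$ in pair $g$. Therefore

$$\mathbb E_iY_g\le\frac1{100}+\mathbb P_0(i\in\mathcal O)+\mathbb E_0\,\nu_g(i).$$

The average of the right side over $i\in[K]$ is at most $\frac1{100}+\frac1{50}+\frac1K\le0.04$. This holds for every offset, so (P4) gives $\mathbb EY_g\le0.08$ on the random instance.

By (11), $\mathbb E\bar\nu\le0.18$. By (10) and Markov's inequality, the learner succeeds with probability at most $0.36+0.01<2/3$. Consequently, for either objective, a learner that succeeds on every instance must have

$$N>\frac{GN_2}{10}=\Omega\Big(\frac{G\,HS^2A}{L^2\epsilon^2}\Big)=\Omega\Big(\frac{\min\{m,H\}\,HS^2A}{L^4\epsilon^2}\Big).$$

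### D.5 The additive term

This part is the usual argument from multi-distribution learning. Let the first action lead directly to *win* or *lose*, with rewards as before. In the base instance, action 1 wins with probability $\frac12+8\epsilon$ in every environment, and all other actions win with probability $\frac12$. In alternative $\theta$, action 1 wins with probability $\frac12-8\epsilon$ in environment $\theta$, and nothing else changes.

Let $x$ be the probability that the output starts with action 1. Condition (1) forces $x\ge3/4$ in the base instance and $x\le1/4$ in every alternative. The laws of the run under the base instance and under any alternative thus have total variation distance at least $1/3$.

In the base instance, some environment $\theta$ receives at most $N/m$ episodes in expectation. By the chain rule, the KL divergence to alternative $\theta$ is $O(\epsilon^2N/m)$. Pinsker's inequality gives $N=\Omega(m/\epsilon^2)$. Together with Section D.4, this proves Theorem 6. ∎

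**Proof of Corollary 7.** The lower bounds are those of Theorem 6. For $m\le H$, the upper bounds follow from Proposition 3. For $m>H$, they follow from Theorem 2 and Corollary 4, with the evaluator of Lemma 1(a) and $\ln|\Pi_{\rm M}|=HS\ln A$. We take $\delta=1/3$ and stop the algorithm if it exceeds the stated number of episodes. ∎
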